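# Charging the Deficit: A Short Proof of Asymptotic Exactness for Forecasts with Bets

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster can insure its users against wrong predictions by taking their bets. The main theorem of Zhao and Ermon (2021) states that it can break even in the long run, whatever nature and the users do. Their argument goes through swap regret minimization. We prove the theorem by an induction whose step is one triangle inequality, using no lemma and no outside result. The forecaster adds a multiple of its cumulative loss to the width of any base forecast. This keeps the cumulative loss bounded, so the rate for the average loss improves from $O((\log T/T)^{1/4})$ to the optimal $O(1/T)$.

## 1 Introduction

Someone who acts on a probability forecast can rarely check that it is right for her own case. Zhao and Ermon (2021) observed that she does not need to, provided the forecaster takes bets. Suppose Maya loses 100 dollars if frost hits her orchard, and a weather service puts the chance of frost at 20%. She agrees to pay the service 20 dollars if there is no frost, in return for 80 dollars if there is. She now loses 20 dollars either way, which is what the forecast told her to expect.

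The risk has moved to the service, whose customers may be better informed than it is. To protect itself, it charges a fee per dollar staked, which it must announce before it sees the stake. The main theorem of Zhao and Ermon says that the fees can be chosen so that the service's average loss tends to zero. Their argument uses a randomized algorithm on a discretized set of fees, an auxiliary theorem on swap regret, and four lemmas.

We show that it suffices to make the fee proportional to the current deficit. Suppose stakes are capped at 1,000 dollars. Maya's stake of 100 dollars is a tenth of the cap, so the service charges her a tenth of its deficit. Her bet can create at most 100 dollars of new deficit. If the deficit was at most 1,000 dollars before she came, it is at most $900+100$ dollars afterwards. The same calculation works for every stake and bounds a surplus as well. This is the whole proof.

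We also settle two points about the original statement. The fee must be allowed to be negative, as it is in the original algorithm. The original algorithm must also be changed, because as printed it can suffer a linear loss. Neither point is used in the main proof.

## 2 Background

### 2.1 Forecasting with Bets

We work in Protocol 2 of Zhao and Ermon (2021), listing only the moves that affect the forecaster. Fix a cap $M>0$.

**Protocol: Forecasting with Bets.** For $t=1,2,\dots$

1. Nature shows a feature $x_t$ and privately picks $\mu_t^*\in[0,1]$.
2. The forecaster announces a probability $\mu_t$ and a width (or fee) $c_t$.
3. An agent sees the forecast and picks a stake $b_t\in[-M,M]$.
4. The outcome $y_t\sim\mathrm{Bernoulli}(\mu_t^*)$ is drawn, and the forecaster pays the agent
$$\ell_t=b_t(\mu_t-y_t)-|b_t|c_t .$$

Our sign for $b_t$ is the one in their theorem. Their protocol uses the opposite sign, which makes no difference because the set of stakes is symmetric.

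### 2.2 Asymptotic Exactness

Write $S_T=\sum_{t=1}^T\ell_t$ for the forecaster's cumulative loss, with $S_0=0$. The forecasts are **asymptotically sound** if $\limsup_T S_T/T\le 0$, and **asymptotically exact** if $\limsup_T S_T/T=0$.

Theorem 1 of Zhao and Ermon asserts that some algorithm is asymptotically exact against all strategies of nature and the agents, with the rate

$$\left(\frac{S_T}{T}\right)^2=O\left(\sqrt{\frac{\log T}{T}}\right).\tag{1}$$

Their algorithm post-processes a base forecast $\hat\mu_t,\hat c_t\in[0,1]$. It keeps $\mu_t=\hat\mu_t$ and sets $c_t=\hat c_t+\lambda_t$ for a correction $\lambda_t$ of either sign. Their protocol describes $c_t$ as the half-width of an interval inside $[0,1]$, but their algorithm and proof treat it as a real number (see also their Appendix B.1). We do the same, and return to this point in Section 3.3.

## 3 A Forecaster Strategy without Regret Minimization

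### 3.1 Online Post-Processing Algorithm

Our algorithm has the same form as the original one. It is deterministic, stores a single number, and does not need to know $T$.

> **Algorithm 1: Charging the Deficit**
>
> Fix $B\ge M$. For $t=1,2,\dots$
>
> 1. Get $\hat\mu_t,\hat c_t$ from any base algorithm.
> 2. Announce $\mu_t=\hat\mu_t$ and $c_t=\hat c_t+S_{t-1}/B$.
> 3. Observe $b_t,y_t$ and set $S_t=S_{t-1}+\ell_t$.

Let $R$ be any constant such that $|\hat\mu_t-y_t|+|\hat c_t|\le R$ for all $t$. For base outputs in $[0,1]$ we can always take $R=2$. The following theorem is proved in Appendix A.

**Theorem 1.** *For every sequence of outcomes and of stakes $|b_t|\le M$, Algorithm 1 satisfies $|S_T|\le RB$ for all $T$. It is therefore asymptotically exact against every strategy of nature and the agents. In particular, with $B=M$ and base outputs in $[0,1]$,*

$$\left(\frac1T\sum_{t=1}^T\big(b_t(\mu_t-y_t)-|b_t|c_t\big)\right)^2\le\frac{4M^2}{T^2},$$

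*which implies Eq. (1).*

Intuitively, each agent clears a share $|b_t|/B$ of the old balance and adds at most $R|b_t|$ to it. When the balance has size $RB$, the first effect offsets the second, so the balance never gets larger.

The bound cannot be improved. The constant base forecast $(\hat\mu_t,\hat c_t)=(1/2,0)$ has $R=1/2$, so $B=M$ gives $|S_T|\le M/2$. Conversely, for any first forecast, some outcome has $|\mu_1-y_1|\ge1/2$. The stakes $b_1=\pm M$ then give losses at least $M$ apart, so one of them has $|S_1|\ge M/2$. Zero stakes preserve this balance forever.

**Special Case: Stakes of One Sign.** Corollary 1 of Zhao and Ermon follows at the new rate, by their device of moving the width into the probability. This and all remaining statements are proved in Appendix B.

**Corollary 1.** *If $b_t\ge0$ for all $t$, or $b_t\le 0$ for all $t$, then the bound of Theorem 1 can be achieved with $c_t\equiv0$. With the base forecast $(1/2,0)$, the announced probabilities lie in $[0,1]$.*

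**Unknown Cap.** The cap $M$ is part of the protocol, but the forecaster can do without knowing it.

**Proposition 1.** *Take any $B_1>0$, let $B_{t+1}=\max(B_t,2|b_t|)$, and use $B_t$ in place of $B$ in round $t$ of Algorithm 1. Then $|S_T|\le R\max(B_1,2M)$ for all $T$.*

### 3.2 Size of the Correction

Post-processing should not spoil a good base forecast. Theorem 1 already gives $|c_t-\hat c_t|\le R$. For a finer bound, let $\hat S_t$ be the cumulative loss that the base forecasts would have incurred on the same stakes and outcomes.

**Proposition 2.** *Algorithm 1 satisfies*

$$|c_t-\hat c_t|\le\frac2B\max_{0\le s<t}|\hat S_s| .$$

*If the base forecast is the truth, $(\hat\mu_t,\hat c_t)=(\mu_t^*,0)$, then $\mathbb E\max_{t\le T}|c_t|\le 2M\sqrt T/B$.*

In words, the correction is small unless the base forecast is itself far from breaking even. For example, $B=MT^{3/4}$ still satisfies Eq. (1) for every base algorithm. With this choice and a correct base forecast, even the largest $|c_t|$ is at most $2T^{-1/4}$ in expectation.

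### 3.3 Two Points about the Original Statement

Call a forecast **proper** if $c_t>0$ and $[\mu_t-c_t,\mu_t+c_t]\subset[0,1]$. Neither our algorithm nor the original one always outputs proper forecasts. No exact algorithm can, although a sound one can.

**Proposition 3.**

1. *For every forecaster, possibly randomized, with $\mu_t\in[0,1]$ and $c_t\ge0$, there are strategies of nature and the agents under which $\limsup_T S_T/T\le-M/2$ almost surely.*
2. *Proper base forecasts can be post-processed into proper forecasts with $S_T\le M$ for all $T$.*

The original theorem attributes the rate in Eq. (1) to one particular algorithm. We prove the rate for a different algorithm, and this change is also unavoidable.

**Proposition 4.** *Run Algorithms 1 and 3 of Zhao and Ermon (2021) as printed, with base forecast $(1/2,0)$ and any deterministic rule for the value of an empty bin. There are strategies of nature and the agents, with $|b_t|=1$, under which $S_T\ge(1/10-o(1))T$ with probability $1-o(1)$.*

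The reason is that their algorithm randomizes the correction, while the agent picks the stake after seeing the result. Theorem 1 holds for every sequence of stakes, so it is unaffected by what the agent sees.

## 4 Related Work

**Swap regret**: The only earlier argument we know for this theorem is that of Zhao and Ermon (2021). It bounds the betting loss by a swap regret, and compares that with a discretized swap regret. Following Blum and Mansour (2007), it then reduces to ordinary regret, which it bounds by analyzing follow-the-leader. We use none of these steps.

**Online conformal prediction**: Feeding the cumulative error back into a forecast is a known idea, called integral control. Gibbs and Candès (2021, Lemma 4.1 and Proposition 4.1) obtain coverage at rate $O(1/T)$ by showing that such a feedback parameter stays bounded. Algorithm 1 is the linear error integrator of Angelopoulos, Candès and Tibshirani (2023), with the betting loss in place of the coverage error. These proofs start from a bound on each error and argue separately about the parameter crossing an upper or a lower threshold. Betting losses grow with the correction, so that route would also need clipping or a separate bound on each loss.

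**Gradient equilibrium**: The closest general framework is that of Angelopoulos, Jordan and Tibshirani (2025). They show that gradient descent with a constant step has vanishing average gradient when its iterates stay bounded, and they control the iterates through a condition called restorativity. Our correction is gradient descent with step $1/B$ on half the weighted squared loss used by Zhao and Ermon. Its unweighted case is the debiasing scheme in Section 5.2 of Angelopoulos et al. (2025). Lee et al. (2026) show that the framework is equivalent to approachability.

**Defensive forecasting**: Approachability (Blackwell, 1956) and defensive forecasting (Vovk et al., 2005) pick each forecast so that the next error opposes the accumulated one, and then bound the squared sum. Applied directly here, this gives rate $O(T^{-1/2})$, but it discards the base width and jumps between extreme fees. Perdomo and Recht (2025, Section 2) note that predicting the previous outcome has bias at most $1/T$. From the second round on, that rule is Corollary 1 with $b_t\equiv B$ and a constant base forecast.

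**Our contribution**: We do not claim the feedback rule as new. We observe that it proves the theorem of Zhao and Ermon, and that here its analysis needs no threshold cases, potential function or general theory. The fee and the risk are both proportional to the stake, so a single inequality bounds the deficit and the surplus together.

## 5 Conclusion

A forecaster that charges each agent a share of its deficit, in proportion to the stake, keeps its cumulative loss bounded forever. This gives asymptotic exactness at the optimal rate for any bounded base forecast. We have not tested the rule empirically, and the best choice of $B$ in applications remains to be studied.

## Appendix A: Proof of Theorem 1

*Proof.* Substituting the forecast of Algorithm 1 into $S_t=S_{t-1}+\ell_t$ gives

$$S_t=\Big(1-\frac{|b_t|}{B}\Big)S_{t-1}+\underbrace{b_t(\hat\mu_t-y_t)-|b_t|\hat c_t}_{\text{absolute value at most }R|b_t|}.\tag{2}$$

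We have $S_0=0$. If $|S_{t-1}|\le RB$, then since $|b_t|\le B$,

$$|S_t|\le\Big(1-\frac{|b_t|}{B}\Big)RB+R|b_t|=RB.\qquad\blacksquare$$

## Appendix B: Additional Proofs

Nothing in this appendix is needed for Theorem 1. We use two standard facts about a martingale $X_t$ with $X_0=0$ and increments bounded in absolute value by $a$:

- Doob's inequality: $\mathbb E\max_{t\le T}X_t^2\le4\,\mathbb E X_T^2$.
- The Azuma–Hoeffding inequality: $\Pr[|X_T|\ge\epsilon T]\le2\exp(-\epsilon^2T/(2a^2))$. By Borel–Cantelli, this gives $X_T/T\to0$ almost surely.

**Proof of Corollary 1.** Let $\sigma\in\{-1,1\}$ satisfy $|b_t|=\sigma b_t$ for all $t$. Compute $\mu_t,c_t$ by Algorithm 1, but announce $(\mu_t-\sigma c_t,\,0)$. The loss is $b_t(\mu_t-\sigma c_t-y_t)=\ell_t$, so Theorem 1 applies. For the base forecast $(1/2,0)$ we have $\mu_t=1/2$ and $|c_t|=|S_{t-1}|/B\le 1/2$. ∎

**Proof of Proposition 1.** Eq. (2) holds with $B_t$ in place of $B$. If $|S_{t-1}|\le RB_t$, then

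$$|S_t|\le R\,\big|B_t-|b_t|\big|+R|b_t|=R\max(B_t,\,2|b_t|-B_t)\le RB_{t+1}.$$

By induction, $|S_T|\le RB_{T+1}\le R\max(B_1,2M)$. ∎

**Proof of Proposition 2.** Let $D_t=\hat S_t-S_t$ and $w_t=|b_t|/B\in[0,1]$. By Eq. (2),

$$D_t=D_{t-1}+w_tS_{t-1}=(1-w_t)D_{t-1}+w_t\hat S_{t-1}.$$

Since $D_0=0$, induction gives $|D_t|\le\max_{0\le s\le t}|\hat S_s|$. The first claim follows because $c_t-\hat c_t=(\hat S_{t-1}-D_{t-1})/B$.

If the base forecast is the truth, then $\hat S_t=\sum_{s\le t}b_s(\mu_s^*-y_s)$ is a martingale with $\mathbb E\hat S_T^2\le M^2T/4$. Doob's inequality and Cauchy–Schwarz give $\mathbb E\max_{t\le T}|\hat S_t|\le M\sqrt T$, which proves the second claim. ∎

**Proof of Proposition 3.** *Part 1.* Keep $x_t$ constant. Let $m_t$ be the conditional mean of $\mu_t$ given everything revealed before round $t$. Nature and the agent play $(\mu_t^*,b_t)=(1,M)$ if $m_t\le1/2$, and $(0,-M)$ otherwise. In both cases $b_t(m_t-y_t)\le-M/2$. As $c_t\ge0$,

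$$\ell_t\le-M/2+b_t(\mu_t-m_t).$$

The terms $b_t(\mu_t-m_t)$ are bounded martingale differences, so their average tends to zero almost surely.

*Part 2.* Let $\lambda=\max(0,S_{t-1}/M)$. Announce the midpoint and half-width of the interval

$$[u,v]=[\hat\mu_t-\hat c_t-\lambda,\ \hat\mu_t+\hat c_t+\lambda]\cap[0,1].$$

This interval contains the base interval, so the forecast is proper. Suppose inductively that $S_{t-1}\le M$. Then $\lambda\le1$, so $u\le1-\lambda$ and $v\ge\lambda$. The loss is $|b_t|(u-y_t)$ if $b_t\ge0$, and $|b_t|(y_t-v)$ otherwise. Either way it is at most $M(1-\lambda)\le M-S_{t-1}$, so $S_t\le M$. ∎

**Proof of Proposition 4.** We first recall the algorithm. It splits $[-1,1]$ into $K\approx(T/\log T)^{1/4}$ bins. Each bin stores the rounds in which it was selected. Its *value* is the least-squares correction in $[-1,1)$ for those rounds, and it *points to* the bin containing that value. In each round the algorithm follows pointers until it finds a cycle, selects a bin uniformly from the cycle, and uses that bin's value as $\lambda_t$.

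Let nature play $\mu_t^*=0$ throughout. With base forecast $(1/2,0)$ and stakes $\pm1$, we have $c_t=\lambda_t$ and $\ell_t=b_t/2-\lambda_t$. A bin's least-squares objective is $\sum_s(b_s/2-\lambda)^2$ over its stored rounds. The value of a nonempty bin is therefore the mean of its stored $b_s/2$.

The bins on a cycle point to distinct bins, so they have distinct values. An agent who simulates the algorithm can thus identify the selected bin from $c_t$. Let $h$ be the bin containing $-1/2$, and let $n=\lfloor T/5\rfloor$. The agent plays $b_t=1$ if the selected bin is $h$ and $h$ has been selected at least $n$ times before. Otherwise the agent plays $b_t=-1$.

*Bin $h$ is selected often.* Every nonempty bin other than $h$ has value $-1/2$ and points to $h$. A cycle contains at most one such bin, and if it contains one, it also contains $h$. So, given the past, the selected bin is $h$ or is empty with probability at least $1/2$. An empty bin is selected at most $K$ times in total. By Azuma–Hoeffding, with probability $1-o(1)$ bin $h$ is selected at least $0.45T-K$ times, which exceeds $2n$ for large $T$.

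*The loss is linear.* A round with $b_t=-1$ has loss $0$ if the selected bin is nonempty, and at least $-3/2$ if it is empty. In the $i$-th round with $b_t=1$, bin $h$ stores $n$ negative and $i-1$ positive stakes, so the loss is

$$\frac12-\frac{i-1-n}{2(n+i-1)}=\frac{n}{n+i-1}.$$

This is always positive, and it is at least $1/2$ for $i\le n$. Hence, with probability $1-o(1)$,

$$S_T\ge\frac n2-\frac{3K}2=\Big(\frac1{10}-o(1)\Big)T.\qquad\blacksquare$$

The corresponding gap is in the proof of Theorem 2 of Zhao and Ermon. That proof treats the rounds in which bin $k$ is selected as the rounds in which $\lambda_t$ lies in bin $k$. The two agree only when the cycle has length one.
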